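# Distribution Simulation Under Local Differential Privacy Is Undecidable, Even for Randomized Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alice holds independent samples, and Bob holds their images under non-interactive ε-locally differentially private (LDP) mechanisms. Which joint distributions can they generate, without communication and with vanishing total variation error? We prove that no algorithm answers this question when $e^\varepsilon>1$ is rational. For each such ε, we map Turing machines to rational targets on fixed finite alphabets. If the machine runs forever, then randomized response on uniform bits simulates the target. If it halts, then no ε-LDP mechanisms do, whatever their alphabets and input distributions. In particular, simulability from the doubly symmetric binary source is undecidable for every fixed rational correlation in $(0,1)$. The main step is a rigidity theorem, valid for all $\varepsilon>0$: a single finite target forces the parties to use an unbounded sequence of randomized responses in a prescribed way. It also implies that, on suitable finite alphabets, the simulable region has no first-order description in terms of arithmetic and logarithms.**

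## I. Introduction

Local differential privacy [1], [2] limits how strongly the output of a mechanism may depend on its input. One way to understand this limit is to ask which correlations survive it. Let Alice observe $X^n$, and let Bob observe $Y^n$, obtained by passing each sample through an ε-LDP mechanism. Each applies a local function, and they want the resulting pair to approximate a target $P_{UV}$.

This problem was posed by Asoodeh [3]. He showed that the hypercontractivity coefficient of a simulable target satisfies $s(U;V)\le\Upsilon_\varepsilon^2$, where $\Upsilon_\varepsilon:=\frac{e^\varepsilon-1}{e^\varepsilon+1}$ (see also [4]). The condition is tight when the target is a doubly symmetric binary source (DSBS), because randomized response on a uniform bit produces $\mathsf{DSBS}(\Upsilon_\varepsilon)$. The natural goal is an exact criterion for all targets.

For a fixed source, maximal correlation [5] and hypercontractivity [6] give necessary conditions. Ghazi, Kamath and Sudan [7], for binary targets, and De, Mossel and Neeman [8], for all finite targets, solved the *gap* problem: one can distinguish simulable targets from those at a prescribed positive distance from every simulable law. The sample bounds were improved in [9], and recently made polynomial for each fixed source by Wang [10]. These works leave exact membership open even for the DSBS. They also do not cover a source chosen from an infinite family, as the LDP problem requires.

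In this work, we show that no algorithmic exact criterion exists. For rational $e^\varepsilon>1$, Theorem 2 shows that it is undecidable to distinguish targets simulable by randomized response from targets simulable by no ε-LDP source. The output alphabets are fixed, though large.

The difficulty is that we have no control over the source. In the positive case it consists of plain correlated bits, and in the negative case it is arbitrary. The whole computation must therefore be forced by finitely many target probabilities. Theorem 1 provides the means. Split the bits into blocks of length $m$. Let Alice output her first block that is not all $+1$, and let Bob output his first block that is not all $-1$. For large $m$, this is essentially the only private way to produce the resulting law. We then force Bob to run a finite automaton on his blocks. Alice's best response to that automaton reaches a specified rational value exactly when a given machine runs forever.

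As a side result, Section IV rules out single-letter descriptions of the region, in a precise sense, for every $\varepsilon>0$. In particular, the criterion $s(U;V)\le s(X;Y)$ is not sufficient. It is quoted as an equivalence in [3, Eq. (5)], but only its necessity is needed there.

Several ingredients have earlier origins. Lemma 1 uses Birkhoff's theorem [11] in the manner of [12]. Lemma 3 rests on a product-space version of the Friedgut–Kalai–Naor theorem [13], [14], which we reprove. Encoding computations by integer matrices, and embedding those in nonnegative matrices, are standard for probabilistic automata [15], [16]. Our theorems have analogues for quantum correlations [17], [18], proved by different methods.

**Notation.** Throughout, $\varepsilon>0$ is fixed and $\rho:=\Upsilon_\varepsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on ε. The block length $m$ is always sufficiently large. We write $\mathrm{poly}$ for a positive quantity bounded by $m^{O(1)}$, and $\mathrm{negl}$ for a scalar, vector or matrix of size $e^{-\Omega(m)}$. A *block* is an element of $\{\pm1\}^m$, and $\mathbf 1$ is the all-ones block. For $u\in\mathbb R^m$, $\bar u$ is the average of its entries. The norm $\|\cdot\|$ is the Euclidean or $L^2$ norm.

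## II. Preliminaries and Problem Formulation

### A. Local Differential Privacy

**Definition 1** ([1], [2])**.** *A mechanism $\mathsf K$ is ε-LDP if $\mathsf K(E|x)\le e^\varepsilon\mathsf K(E|x')$ for all inputs $x,x'$ and all events $E$.*

Randomized response on a block is the kernel
$$\mathsf R(y|x):=\prod_{j=1}^m\frac{1+\rho x_jy_j}{2}.$$
It is symmetric and invertible, and all its entries are $\mathrm{negl}$. We write $\mathsf Rh(x):=\sum_y\mathsf R(y|x)h(y)$. With a uniform input it produces $m$ copies of $\mathsf{DSBS}(\rho)$, the law of two uniform signs with correlation ρ.

### B. Problem Formulation

**Definition 2.** *A private source is a finite family of independent pairs $(X_i,Y_i)\sim P_i\otimes\mathsf K_i$, called coordinates, with each $\mathsf K_i$ being ε-LDP. A protocol is a private source together with outputs $U=U(X^n)$ and $V=V(Y^n)$.*

Local randomness is included, as a coordinate with independent components. We may assume that all alphabets are finite. Indeed, the outputs can be approximated by functions of finite quantizations of the coordinates, and quantization preserves LDP. After null letters are deleted, every $P_i\otimes\mathsf K_i$ has full support.

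For given finite output alphabets, consider three sets of targets:

- $\mathcal R_\varepsilon$ contains the limits of output laws of protocols that use copies of $\mathsf{DSBS}(\rho)$ and local randomness.
- $\mathcal S_\varepsilon$ contains the targets obtainable in the same way from $P\otimes\mathsf K$, for some $P$ and some ε-LDP mechanism $\mathsf K$. This is the region studied in [3].
- $\mathcal C_\varepsilon$ is the closure of the set of output laws of all protocols.

Clearly $\mathcal R_\varepsilon\subseteq\mathcal S_\varepsilon\subseteq\mathcal C_\varepsilon$.

**Question:** Is there an algorithm that decides, given a rational $P_{UV}$, whether it belongs to $\mathcal S_\varepsilon$? Is there one for $\mathcal R_\varepsilon$?

## III. Main Results

We first study private sources near the largest possible correlation. We then prove the rigidity theorem and use it to answer the question.

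### A. Private Sources Near the Extremal Correlation

**Lemma 1.** *In a private source, every coordinate has maximal correlation at most ρ. If the events $E$ and $E'$ depend on $X^n$ and $Y^n$ respectively, then $\Pr(E\cap E')\le(\Pr(E)\Pr(E'))^{1/(1+\rho)}$.*

*Proof.* Consider one coordinate. The cross ratios of its joint distribution are at most $e^{2\varepsilon}$. By Birkhoff's theorem [11], both conditional expectation operators contract $\log(\max g/\min g)$, for $g>0$, by the factor $\tanh(\varepsilon/2)=\rho$.

Let $p>1+\rho$, and maximize $\mathbb E[f(X)g(Y)]$ over $f,g\ge0$ of unit $L^p$ norm. A maximizer satisfies $f^{p-1}\propto\mathbb E[g|X]>0$ and $g^{p-1}\propto\mathbb E[f|Y]>0$. The contraction forces both functions to be constant. Hence $\mathbb E[fg]\le\|f\|_p\|g\|_p$, also for $p=1+\rho$ by continuity. Expanding around constant functions gives the first claim, which is also in [3]. The inequality extends to products by induction on the coordinates, which gives the second. ∎

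For each coordinate $(X,Y)\sim P\otimes\mathsf K$, fix sign-valued functions $a(X),b(Y)$ with the largest covariance. We call $(a,b)$ and $(-a,-b)$ its *best pairs*. When this covariance is positive, define the *bias* and the *defect* by
$$\beta:=\mathbb Ea,\qquad \kappa:=\rho-\tfrac12\big(\mathbb E[b|a=1]-\mathbb E[b|a=-1]\big).$$
Thus $\operatorname{Cov}(a,b)=(1-\beta^2)(\rho-\kappa)$.

**Lemma 2.** *We have $\kappa\ge0$. There is a distribution ν with $\nu(b=1)=\frac12$ such that $\tilde{\mathsf K}(y|x):=(1+\rho a(x)b(y))\nu(y)$ satisfies $\mathsf{TV}(P\otimes\mathsf K,P\otimes\tilde{\mathsf K})=O(\kappa)$. Moreover, with $s:=\mathbb E[b|X]$ and $s':=\mathbb E[a|Y]$,*
$$\mathbb E|s-\rho a|=O(\kappa),\qquad \mathbb E\Big|s'-\frac{\beta+\rho b}{1+\rho\beta b}\Big|=O(\kappa),\tag{1}$$
$$\min\{as,bs'\}\ge-O(|\beta|+\kappa),\qquad \mathbb E[ab]=\rho-(1+O(\beta))\kappa.\tag{2}$$

Under $\tilde{\mathsf K}$, the bit $b$ is an exact randomized response to $a$. The rest of $X$ and $Y$ can be generated locally from $a$ and $b$.

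*Proof.* If $a(x)=1$ and $a(x')=-1$, privacy gives
$$b(y)\big[(1+\rho b(y))\mathsf K(y|x')-(1-\rho b(y))\mathsf K(y|x)\big]\ge0.$$
Sum over $y$, and average $x,x'$ independently over their classes. The result is $2\kappa$. So the measures $\nu_x(y):=\mathsf K(y|x)/(1+\rho a(x)b(y))$ satisfy
$$\mathbb E\|\nu_x-\nu_{x'}\|_1=2\kappa/(1-\rho^2).$$
Let ν be the average of the $\nu_{x'}$. On each class, the mean distance to ν is $O(\kappa)$. Hence $\sum_y(1\pm\rho b(y))\nu(y)=1+O(\kappa)$. Rescaling ν to have mass $\frac12$ on each level set of $b$ therefore changes it by $O(\kappa)$. This proves the total variation bound.

The two differences in (1) vanish under $\tilde{\mathsf K}$, so (1) follows, as does $\mathbb Eb=\rho\beta+O(\kappa)$. Optimality of $(a,b)$ gives $a(s-\mathbb Eb)\ge0$ and $b(s'-\beta)\ge0$. Together with the covariance formula, these facts give (2). ∎

**Lemma 3.** *Sign-valued functions $f(X^n),g(Y^n)$ of a private source have covariance at most ρ. Suppose that it is at least $\rho-\delta$, with δ small enough. Then some coordinate has a best pair $(a,b)$ with*
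$$\Pr(f\ne a)+\Pr(g\ne b)+\beta^2+\kappa=O(\delta).$$

*Proof.* Take the Hoeffding decompositions $f=\sum_Sf_S$ and $g=\sum_Sg_S$. By independence and Lemma 1,
$$\operatorname{Cov}(f,g)\le\sum_{S\ne\emptyset}\rho^{|S|}\|f_S\|\|g_S\|\le\rho.$$
Near equality implies that both functions have squared norm $O(\delta)$ outside the first level, and that $\sum_i(\|f_i\|-\|g_i\|)^2=O(\delta)$.

For $I\subseteq[n]$, put $v(I):=\sum_{i\in I}\|f_i\|^2$. Take an independent copy $X'^n$. Let $f',f'',f'''$ be the values of $f$ after substituting it on $I$, on $I^c$, and everywhere. If $f\ne f'$ and $f\ne f''$, then $|f-f'-f''+f'''|\ge2$. The first level cancels in this expression, so this has probability $O(\delta)$.

The event $f\ne f'$ has probability at least $v(I)/2$. Up to probability $O(\delta)$, it equals the event $|\sum_{i\in I}(f_i(X_i)-f_i(X_i'))|>1$. That event is independent of its counterpart for $I^c$. Thus $v(I)v(I^c)=O(\delta)$ for every $I$. Letting $I$ run through the initial segments of $[n]$, we find $i$ with $\|f_i\|^2=1-O(\delta)$. The same holds for $g$, necessarily with the same $i$.

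After rounding, $f$ and $g$ agree with sign functions $a'(X_i)$ and $b'(Y_i)$ outside probability $O(\delta)$. So a best pair $(a,b)$ of this coordinate has covariance $\rho-O(\delta)$, whence $\beta^2+\kappa=O(\delta)$. Under $\tilde{\mathsf K}$, the covariance of $a',b'$ is still $\rho-O(\delta)$. It equals $\rho(1-\beta^2)$ times the slopes of $\mathbb E[a'|a]$ and $\mathbb E[b'|b]$, both of which lie in $[-1,1]$. Hence $(a',b')$ is $O(\delta)$-close to $(a,b)$ or to $(-a,-b)$. ∎

### B. A Target That Forces Infinitely Many Randomized Responses

Let $\mathbf a=(a^1,a^2,\dots)$ be independent uniform blocks, and obtain $\mathbf b=(b^1,b^2,\dots)$ by applying $\mathsf R$ to each. Let $A^*$ be the first block of $\mathbf a$ different from $\mathbf 1$, and let $B^*$ be the first block of $\mathbf b$ different from $-\mathbf 1$. They are uniform on
$$\mathcal A:=\{\pm1\}^m\setminus\{\mathbf 1\},\qquad\mathcal B:=\{\pm1\}^m\setminus\{-\mathbf 1\}.$$
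Denote their joint law by $Q^*$. By truncation, $Q^*\in\mathcal R_\varepsilon$.

**Theorem 1.** *Let $\varepsilon>0$ and $m\ge m_0(\varepsilon)$. Suppose that $P_{UV}\in\mathcal C_\varepsilon$, where $U=(A,U')$, $V=(B,V')$ and $(A,B)\sim Q^*$. Then, for every $\delta>0$, there are a pair $(S,S')$ independent of $(\mathbf a,\mathbf b)$, a function $\hat U=(\hat A,\hat U')$ of $(\mathbf a,S)$, and a function $\hat V=(\hat B,\hat V')$ of $(\mathbf b,S')$, such that*
$$\mathsf{TV}(P_{\hat U\hat V},P_{UV})\le\delta,\qquad \Pr\big((\hat A,\hat B)\ne(A^*,B^*)\big)\le\delta.$$

We construct a payoff under which each party strictly prefers to report its block. The exception is the skipped block, on which the party is indifferent. The same optimization problem then recurs on the skipped blocks.

For $\beta\in(-1,1)^m$, let $\mathbb E_\beta$ and $\Pr_\beta$ refer to a block $a$ with independent entries of means $\beta_j$, and to $b\sim\mathsf R(\cdot|a)$. Given a law $Q'$ on $\mathcal A\times\mathcal B$, draw an independent $(A',B')\sim Q'$. Replace $a$ by $A'$ if $a=\mathbf 1$, and replace $b$ by $B'$ if $b=-\mathbf 1$. Call the resulting law $\Phi_\beta(Q')$.

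We have $\Phi_0(Q^*)=Q^*$. The affine map $\Phi_0$ is injective, since one recovers first the marginals of $Q'$ and then $Q'$ itself. Put
$$r_\beta:=\Pr\nolimits_\beta(a=\mathbf 1,b=-\mathbf 1)=4^{-m}(1-\rho)^m\prod_j(1+\beta_j).$$
Let $\Delta(Q)$ be the sum of the total variation distances between the two marginals of $Q$ and those of $Q^*$.

Set $\eta_1:=\rho/2$ and $\eta_0:=(1-\rho)\eta_1/2$, and define
$$\phi_0(t):=\min\Big\{1,\frac{(t-\eta_0)_+}{\eta_1-\eta_0}\Big\},\qquad \phi(t):=\frac1Z\Big(\phi_0(t)+\frac{(t-\eta_1)_+}{m}\Big).$$
Here $Z$ is chosen so that $\tau(a):=\mathbb E[\phi(\bar b)|a]$ satisfies $\tau(\mathbf 1)=1$. By Hoeffding's inequality, $Z=1+\rho/(2m)+\mathrm{negl}\ge1$. For $u\in\mathcal A$ and $v\in\mathcal B$, let
$$F(u):=u+(c\,\phi(-\bar u)+\theta)\mathbf 1,\qquad G(v):=v-c'\phi(\bar v)\mathbf 1.$$
Set $F(\mathbf 1)=G(-\mathbf 1):=0$ and $W(Q):=\mathbb E_Q\langle F(A),G(B)\rangle$.

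**Lemma 4.** *One can choose $c,c'=\rho+\mathrm{negl}$ and $\theta=\mathrm{negl}$ so that the following hold.*

*(i) For distinct $a,u\in\mathcal A$ and distinct $b,v\in\mathcal B$, both $\langle F(a)-F(u),\mathsf RG(a)\rangle$ and $\langle G(b)-G(v),\mathsf RF(b)\rangle$ are at least $\Omega(m^{-2})$.*

*(ii) If $\beta=\mathrm{negl}$ and $Q=\Phi_\beta(Q')$, then*
$$W(Q)-W(Q^*)\le r_\beta\big(W(Q')-W(Q^*)\big)-\Omega(\|\beta\|^2)+\mathrm{poly}\cdot\Delta(Q)^2.$$

*Proof. Choice of parameters.* Define $h(\beta):=\mathbb E_\beta[F(a)|b=-\mathbf 1]$ and
$$\Theta(\beta):=\mathbb E_\beta\langle F(a),G(b)\rangle+\langle h(\beta),\mathbb E_{Q^*}G-\mathbb E_\beta G(b)\rangle+r_\beta W(Q^*).$$
We impose
$$\mathsf RG(\mathbf 1)=0,\qquad h(0)=0,\qquad\nabla\Theta(0)=0.\tag{3}$$
By permutation symmetry, these are three scalar equations. The first gives $c'=\rho+\mathrm{negl}$. The second gives $c=\rho+\mathrm{negl}-(1+\mathrm{negl})\theta$.

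After these substitutions, $\partial_j\Theta(0)$ is affine in θ. To evaluate it, note that $\partial_j\mathbb E_\beta[f]=\mathbb E_0[a_jf]$ at $\beta=0$. Also, $F(a)=a+\theta\mathbf 1$ and $G(b)=b$ outside a set of negligible $\Pr_0$-probability, and $\mathbb E_{Q^*}G-\mathbb E_0G(b)=\mathrm{negl}$. Hence $\partial_j\Theta(0)=(\rho+\mathrm{negl})\theta+\mathrm{negl}$. So (3) has a solution of the stated size.

*Proof of (i).* The function τ is increasing in each coordinate. Given $a=\mathbf 1$, the average $\bar b$ concentrates near ρ, where φ has slope $1/(Zm)$. Flipping one coordinate of $a$ shows that
$$1-\tau(a)\ge\rho/m^2\qquad(a\ne\mathbf 1).\tag{4}$$
Write $\tau=\tau(a)$ and $D:=\|a-u\|_1\ge\max\{2,m|\bar a-\bar u|\}$. We have $\mathsf RG(a)=\rho(a-\tau\mathbf 1)+\mathrm{negl}$ and
$$\langle F(a)-F(u),a-\tau\mathbf 1\rangle\ge(1-\tau)D-E+\mathrm{negl},$$
where $E:=\rho m(\phi(-\bar u)-\phi(-\bar a))(\bar a-\tau)$.

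Suppose that $\bar a\ge0$. Then $E=0$ unless $\bar u<0$. In that case $D\ge m\bar a$. Since $\bar a-\tau\le(1-\tau)\bar a$, we get $E\le\rho(1+\frac1m)(1-\tau)D$.

Suppose that $\bar a<0$. Then $\tau=\mathrm{negl}$. For $t>0$ and $t'<t$,
$$t(\phi_0(t)-\phi_0(t'))\le\frac{\eta_1}{\eta_1-\eta_0}(t-t')=\frac{2}{1+\rho}(t-t').$$
This is immediate unless $0\le t'<\eta_1<t$, and then it follows from $t(\eta_1-t')\le\eta_1(t-t')$. Taking $t=-\bar a$ and $t'=-\bar u$ gives $E\le(\frac{2\rho}{1+\rho}+\frac1m)D+\mathrm{negl}$. This bound is trivial when $t'\ge t$.

In both cases a constant fraction of $(1-\tau)D$ remains, and (4) proves the first bound. The second follows by symmetry, since $G(v)=-F(-v)+\mathrm{negl}$.

*Proof of (ii).* Split $W(Q)$ according to which parties skip their block. Using $\mathsf RG(\mathbf 1)=0$ and $\Pr_\beta(b=-\mathbf 1)\,\mathbb E_{Q'}G=\mathbb E_QG-\mathbb E_\beta G(b)$, we obtain the identity
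$$W(Q)=\Theta(\beta)+r_\beta\big(W(Q')-W(Q^*)\big)+\langle h(\beta),\mathbb E_QG-\mathbb E_{Q^*}G\rangle.\tag{5}$$
In particular, $\Theta(0)=W(Q^*)$.

Given $b=-\mathbf 1$, the $a_j$ are independent with means $(\beta_j-\rho)/(1-\rho\beta_j)$. The slope of φ near ρ is $O(1/m)$. So the Jacobian of $h$ at zero is $(1-\rho^2)I$ plus a matrix with entries $O(m^{-2})$. The Jacobian of $\mathbb E_\beta G(b)$ at zero is $\rho I+\mathrm{negl}$.

The first term of Θ has negligible Hessian at zero, because $\mathbb E_\beta\langle a+\theta\mathbf 1,b\rangle$ is affine in β. The Hessian of the last term is negligible too. Third derivatives of Θ are at most poly on $[-\frac12,\frac12]^m$. By (3) and Taylor's formula,
$$\Theta(\beta)=W(Q^*)-\big(\rho(1-\rho^2)+O(1/m)\big)\|\beta\|^2.$$
The last term of (5) is at most $\mathrm{poly}\cdot\|\beta\|\Delta(Q)$. The arithmetic–geometric mean inequality completes the proof. ∎

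We now penalize incorrect marginals:
$$J(Q):=W(Q)-W(Q^*)-(1-\rho)^{-m/2}\Delta(Q)^2.$$

**Lemma 5.** *Let a protocol output $(A,B)\sim Q$ on $\mathcal A\times\mathcal B$, with $J(Q)\ge-2^{-m}$. Then there are $m$ distinct coordinates, with best pairs $(a_j,b_j)$, biases $\beta_j$ and defects $\kappa_j$, such that the following holds.*

*Let $\tilde A:=a$ if $a\ne\mathbf 1$, and $\tilde A:=A$ otherwise. Let $\tilde B:=b$ if $b\ne-\mathbf 1$, and $\tilde B:=B$ otherwise. Put $\alpha:=\Pr(A\ne\tilde A)+\Pr(B\ne\tilde B)$ and $\kappa:=\sum_j\kappa_j$. After the $m$ mechanisms are replaced as in Lemma 2, $(\tilde A,\tilde B)$ has law $\Phi_\beta(Q')$, where $Q'$ is the output law of a protocol and*
$$J(Q)\le r_\beta J(Q')-\frac{\alpha+\kappa+\|\beta\|^2}{\mathrm{poly}}.\tag{6}$$

*Proof. Step 1: finding the coordinates.* Since $|W|=O(m)$, the hypothesis gives $\Delta(Q)=\mathrm{negl}$. Thus both marginals are negligibly far from uniform, and $W(Q)=\mathbb E\langle A,B\rangle+\mathrm{negl}$. Also, $W(Q^*)=\rho m+\mathrm{negl}$. Hence
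$$\sum_j\operatorname{Cov}(A_j,B_j)\ge\rho m-\mathrm{negl}.$$
Each term is at most ρ, so Lemma 3 applies to each with $\delta=\mathrm{negl}$. The resulting coordinates are distinct. Otherwise two entries of $A$ would be almost always equal or almost always opposite. All of α, κ and β are negligible.

*Step 2: correcting the outputs.* Put $\delta F:=F(\tilde A)-F(A)$ and $\delta G:=G(\tilde B)-G(B)$. Correcting the outputs increases the payoff by
$$\mathbb E\langle\delta F,G(\tilde B)\rangle+\mathbb E\langle F(\tilde A),\delta G\rangle-\mathbb E\langle\delta F,\delta G\rangle.\tag{7}$$
By Lemma 1, the last term has size at most $\mathrm{poly}\cdot\alpha^{2/(1+\rho)}=\mathrm{negl}\cdot\alpha$.

Consider the first term. Given $X^n$, the $b_j$ are independent, with means $s_j$. By privacy, each takes each sign with conditional probability at least $e^{-\varepsilon}/3$. So $\Pr(b=-\mathbf 1|X^n)=\mathrm{negl}$, and
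$$\mathbb E[G(\tilde B)|X^n]=\mathbb E[G(b)|X^n]+\mathrm{negl}.$$

Call $X^n$ *regular* if $|s_j-\rho a_j|\le m^{-5}$ for all $j$. Call it *typical* if $|\bar a|\le\eta$ and $\|s-\rho a\|_1\le\eta m$, where $\eta:=\rho\eta_0/8$. By (1), coordinate $j$ violates regularity with probability at most $\mathrm{poly}\cdot\kappa_j$. By Hoeffding's inequality, typicality fails with negligible probability, even conditionally on any one coordinate.

We bound $\Gamma:=\mathbb E[\langle\delta F,G(\tilde B)\rangle|X^n]$. It vanishes when $A=\tilde A$, so assume that $A\ne\tilde A=a$.

- If $X^n$ is regular, the conditional law of $b$ is within $m^{-4}$ of $\mathsf R(\cdot|a)$. Lemma 4(i) gives $\Gamma\ge\Omega(m^{-2})-O(m^{-3})$.
- The irregular typical points have probability at most $\mathrm{poly}\cdot\kappa$. On them $|\bar s|\le2\eta<\eta_0$, so
$$\Gamma=\langle a-A,s\rangle-c\,\phi(-\bar A)\,m\bar s+\mathrm{negl}.$$
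If $\phi(-\bar A)=0$, then $\Gamma\ge-\mathrm{negl}$ by (2). Otherwise $\bar A<-\eta_0$, and $\Gamma\ge(\rho(\eta_0-\eta)-2\eta-4\eta)m+\mathrm{negl}>0$.
- The remaining points have probability at most $\mathrm{negl}\cdot\kappa$, and $\Gamma\ge-\mathrm{poly}$ on them.

The second term of (7) is handled in the same way, with $s_j'=\mathbb E[a_j|Y^n]$. Here privacy gives $P_{X|Y}\ge e^{-\varepsilon}P_X$ in each coordinate, and the reference value in (1) is $\rho b_j+\mathrm{negl}$.

Let $\alpha_0$ be the part of α coming from regular observations. Then $\alpha\le\alpha_0+\mathrm{poly}\cdot\kappa$, and (7) is at least $\Omega(m^{-2})\alpha_0-\mathrm{negl}\cdot(\alpha+\kappa)$.

*Step 3: correcting the mechanisms.* Replace them one at a time. By (2), the $j$th replacement raises $\mathbb E\langle a,b\rangle$ by at least $\kappa_j/2$.

The remainder $\langle F(\tilde A),G(\tilde B)\rangle-\langle a,b\rangle$ is always $O(m)$. It is negligible unless $|\bar a|\ge\eta_0$ or $|\bar b|\ge\eta_0$. In every intermediate source, its conditional mean given the $j$th coordinate is therefore negligible. So that replacement changes its mean by at most $\mathrm{negl}\cdot\kappa_j$.

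The final law $\tilde Q$ of $(\tilde A,\tilde B)$ thus satisfies
$$W(\tilde Q)-W(Q)\ge(\alpha+\kappa)/\mathrm{poly},\qquad\mathsf{TV}(\tilde Q,Q)=O(\alpha+\kappa).\tag{8}$$
The $m$ coordinates now consist of $(a,b)\sim\Pr_\beta$ and local randomness. Fixing $a=\mathbf 1$ and $b=-\mathbf 1$ defines a protocol. If $Q'$ is its output law, then $\tilde Q=\Phi_\beta(Q')$.

*Step 4: the penalty.* We have $\Delta(\Phi_0(Q'))=2^{-m}\Delta(Q')$ and $\mathsf{TV}(\Phi_0(Q'),\tilde Q)\le\|\beta\|_1$. Hence
$$2^{-m}\Delta(Q')\le\Delta(Q)+O(\alpha+\kappa+\|\beta\|_1).$$
Since $r_\beta\le2\cdot4^{-m}(1-\rho)^m$, it follows that
$$r_\beta(1-\rho)^{-m/2}\Delta(Q')^2\le\mathrm{negl}\cdot\big(\Delta(Q)^2+\alpha+\kappa+\|\beta\|^2\big).$$
Combine this with (8) and with Lemma 4(ii) applied to $\tilde Q$. The terms in $\Delta(Q)^2$ are absorbed by the exponentially large penalty in $J(Q)$. The term $\mathrm{poly}\cdot(\alpha+\kappa)^2$ is $\mathrm{negl}\cdot(\alpha+\kappa)$. This proves (6). ∎

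*Proof of Theorem 1.* Let $J^*$ be the supremum of $J$ over all protocols. It is finite, and it is nonnegative because $Q^*\in\mathcal R_\varepsilon$. Since $r_\beta\le\frac12$, (6) gives $J^*\le J^*/2$. Thus $J^*=0$.

Take a sequence of protocols whose laws tend to $P_{UV}$. We claim that, for every $t\ge0$, it can be modified without changing the limit so that:

- the source consists of $t$ blocks of $\mathsf{DSBS}(\rho)$ and an independent private source; and
- $A$ and $B$ are the first unskipped blocks among these, whenever such blocks exist.

There is nothing to prove for $t=0$. Suppose that the claim holds for $t$. Fix all $t$ blocks at their skipped values, and let $Q$ be the law of $(A,B)$ in the resulting protocol. Then $\Phi_0^t(Q)\to Q^*$, so $Q\to Q^*$ by injectivity.

Apply Lemma 5 to these protocols. Since $J(Q)\to0$ and $J(Q')\le0$, we get $\alpha,\kappa,\beta\to0$. Correct the outputs and the mechanisms as in the lemma, and then make each $a_j$ uniform. The total change in law tends to zero, and the claim holds for $t+1$.

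Finally, append unused blocks to obtain $(\mathbf a,\mathbf b)$. The outputs $A,B$ differ from $A^*,B^*$ with probability at most $2^{1-mt}$. Take $t$ large, and go far enough along the sequence. ∎

### C. Undecidability

**Theorem 2.** *Let $e^\varepsilon>1$ be rational. There are finite alphabets $\mathcal U,\mathcal V$ and an algorithm that maps each Turing machine $\mathsf T$ to a rational distribution $P^{\mathsf T}$ on $\mathcal U\times\mathcal V$, such that:*

- *if $\mathsf T$ does not halt on the empty input, then $P^{\mathsf T}\in\mathcal R_\varepsilon$;*
- *if $\mathsf T$ halts on the empty input, then $P^{\mathsf T}\notin\mathcal C_\varepsilon$.*

We first express non-halting as a statement about counting words.

**Lemma 6.** *There are a finite alphabet Σ, positive integers $d,L,\Lambda$, integer $d\times d$ matrices $(M_\sigma)_{\sigma\in\Sigma}$ and an integer vector $\mathbf c$ with the following properties. For every word $w$, the row vector $\mathbf v_w:=\mathbf e_1M_{w_1}\cdots M_{w_{|w|}}$ satisfies $\mathbf v_w\mathbf c\ge\|\mathbf v_w\|_1>0$.*

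*Moreover, from $\mathsf T$ one can compute $\ell_0\ge1$ and integer vectors $\mathbf c^{\mathsf T},\mathbf p,\mathbf p'$ as follows. Call $w$ a witness if $\mathbf v_w\mathbf c^{\mathsf T}<1$.*

*(a) Every witness satisfies $\mathbf v_w\mathbf c^{\mathsf T}=-1$ and $\mathbf v_w=\mathbf p+\Lambda^{|w|}\mathbf p'$.*

*(b) Witnesses have distinct lengths, each of the form $\ell_0+Ln$ with $n\ge0$. All these lengths occur if and only if $\mathsf T$ does not halt.*

*Proof.* A deterministic queue machine repeatedly removes the first symbol of its queue, changes state and appends a word. It halts when no transition is defined. Such machines simulate Turing machines [19]. Fix a universal one, so that from $\mathsf T$ we can compute a nonempty initial queue $z$ on which it halts exactly when $\mathsf T$ does. We may assume that every step appends exactly $L\ge1$ symbols. To arrange this, pad with a dummy symbol whose removal preserves the state and appends $L$ dummies.

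Let Σ contain a letter $\mathsf{end}$, and letters $\mathsf{load},\mathsf{step},\mathsf{flush}$ labeled by each queue symbol. A finite control checks that the word has the form $\mathsf{load}^*\mathsf{step}^*\mathsf{flush}^*\mathsf{end}$. It feeds the step labels to the machine and checks that each transition is defined.

Encode strings as integers, in a large base with nonzero digits. Maintain three registers:

- $I$ encodes the loaded symbols;
- $I'$ encodes the loaded symbols followed by all appended symbols;
- $I''$ encodes the step and flush labels.

Each update is integer affine. Store $(1,I,I',I'')$ in four coordinates belonging to the current control state, with zeros elsewhere. Each letter then acts on this vector $\mathbf u_w$ by an integer matrix. Illegal letters give zero, and $\mathsf{end}$ leaves $(1,I,I'-I'',0)$ in a final control state. Let $\mathbf u$ be the vector holding $(1,\operatorname{code}(z),0,0)$ in that state.

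We have $\mathbf u_w=\mathbf u$ exactly when $w$ is legal and complete, loads $z$, and reads the string that it writes. The $i$th written symbol is determined before step $i$. By induction, the step labels therefore follow the true run. So there is exactly one such word with $n$ steps if the run lasts at least $n$ steps, and none otherwise. Its length is $2|z|+1+Ln$.

Take $\mathbf v_w:=((1,\mathbf u_w)^{\otimes2},\Lambda^{|w|})$. For large Λ, the last coordinate dominates the norm up to a constant, which gives $\mathbf c$. Let $\mathbf c^{\mathsf T}$ represent $2\|\mathbf u_w-\mathbf u\|^2-1$, which is linear in $\mathbf v_w$. The initial vector has first entry 1, so a unimodular change of basis makes it $\mathbf e_1$. Rescale $\mathbf c$ if necessary. ∎

**Bob's automaton.** Add two letters $\oplus,\ominus$, with $M_\oplus=M_\ominus:=0$, and let $k:=|\Sigma|+2$. Assign to the $k$ letters distinct positions in $\{3,\dots,k+2\}$. Identify each letter with the block whose only $-1$ is at its position. All other blocks are called *non-letters*.

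The edges of the automaton will be distinct blocks with exactly two entries $-1$. Such a block has *color* σ if one of these is at the position of σ and the other is beyond $k+2$. It is *neutral* if both are beyond $k+2$. Its distance from a letter σ is one if it has color σ, and three otherwise. Hence
$$\mathsf R(y|\sigma)=q\big(1+\omega\,1\{y\text{ has color }\sigma\}\big),$$
where $q$ is the value of $\mathsf R$ at distance three and $\omega:=e^{2\varepsilon}-1$.

There are $2d$ working states $(i,\pm)$ and two start states $o_\pm$. Put
$$\tilde M_\sigma:=M_\sigma\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
and let the integer $C$ bound the absolute values of all entries of these matrices. From working state $s$ to working state $s'$, place $C+\tilde M_\sigma(s,s')$ edges of each color σ. Add neutral edges to bring their total to $2kC$. From $o_\pm$, place a single neutral edge to $(1,\pm)$. The number of edges does not depend on $m$, so distinct blocks are available.

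A run reads $b^1,b^2,\dots$ in order. If the current block is an edge leaving the current state, the run follows it. Otherwise it stops and outputs the state and the block. Let $O_s$ be the output of the run from $s$, and let $\mathcal O$ be the set of pairs at which a run stops. Bob's intended output is
$$V:=(B^*,O_{o_+},O_{o_-}).$$

Let $N_x(s,s')$ be the $\mathsf R(\cdot|x)$-probability of the edges from $s$ to $s'$. Every $N_x$ has negligible row sums. For a letter σ, on the working states,
$$N_\sigma=q(C'\mathbb J+\omega\tilde M_\sigma),\qquad \mathbb J\tilde M_\sigma=\tilde M_\sigma\mathbb J=0,\tag{9}$$
where $C':=(2k+\omega)C$ and $\mathbb J$ is the all-ones matrix.

The next lemma expresses the relevant outputs through strict best responses to $A^*$.

**Lemma 7.** *Let $s_0,s$ be states, and let $y\ne\mathbf 1$ be a block that is not an edge. There are functions $g_\pm:\mathcal O\to\{\pm1\}$ and $\lambda_\pm:\mathcal A\to\mathbb R$ such that $(g_+-g_-)/2$ is the indicator of $(s,y)$, and*
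$$g_\pm(O_{s_0})\,\mathbb E[\lambda_\pm(A^*)|\mathbf b]>0\quad\text{almost surely}.$$

*Proof.* Extend $\lambda:\mathcal A\to\mathbb R$ by $\lambda(\mathbf 1)=0$, and put $\xi:=\mathsf R\lambda$. Then
$$\mathbb E[\lambda(A^*)|\mathbf b]=\sum_{t\ge1}\xi(b^t)\prod_{i<t}\mathsf R(\mathbf 1|b^i).\tag{10}$$
Inverting $\mathsf R$ shows that the attainable functions ξ are exactly those with
$$\sum_x(-e^{-\varepsilon})^{\#\{j:\,x_j=-1\}}\xi(x)=0.\tag{11}$$

Number the states by $1,\dots,2d+2$. On an edge $x$ from $i$ to $i'$, set $\xi_\pm(x):=\mathsf R(\mathbf 1|x)i'-i$. Set $\xi_\pm(y):=-s\pm\frac12$. On one block other than $y$ having a single $-1$, let $\xi_\pm$ be a large positive constant. Set $\xi_\pm$ to zero on the remaining blocks other than $\mathbf 1$, and determine $\xi_\pm(\mathbf 1)$ from (11). The constant can be chosen so that $\xi_\pm(\mathbf 1)\ge0$ and $\|\xi_\pm\|_\infty=O(1)$.

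Let $\lambda_\pm$ be $s_0$ plus the function corresponding to $\xi_\pm$. Suppose that the run stops at time $t$ with output $(i,x)$. Then (10) telescopes:
$$\mathbb E[\lambda_\pm(A^*)|\mathbf b]=\big(i+\xi_\pm(x)+\mathrm{negl}\big)\prod_{t'<t}\mathsf R(\mathbf 1|b^{t'}).$$
Since $x$ is not an edge leaving $i$, we have $|i+\xi_\pm(x)|\ge\frac12$. So $g_\pm(i,x):=\operatorname{sgn}(i+\xi_\pm(x))$ has the required sign. These two functions differ only at $(s,y)$. ∎

*Proof of Theorem 2.* The automaton and $m$ do not depend on $\mathsf T$. Take $\mathcal U:=\mathcal A\times\{\pm1\}$ and $\mathcal V:=\mathcal B\times\mathcal O^2$.

*Step 1: a payoff for Alice's extra bit.* For $j\in\{1,2\}$, write $x\sim_j\sigma$ if $x$ and σ agree outside position $j$. Define
$$\chi(x):=\sum_{j=1}^2(1-\rho x_j)\,1\{x\not\sim_j\sigma\text{ for every letter }\sigma\},$$
$$\chi'(x):=\frac{1-\rho x_1}{1-\rho}\big(1\{x\sim_1\oplus\}-1\{x\sim_1\ominus\}\big).$$
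The function χ vanishes on letters and lies in $[1-\rho,4]$ on non-letters. The function $\chi'$ vanishes on Σ, equals $1$ on ⊕ and $-1$ on ⊖, and satisfies $|\chi'|\le e^\varepsilon$.

Each summand is $1-\rho x_j$ times a function of the other positions. Inverting randomized response on those positions shows that it is the image under $\mathsf R$ of a rational function supported on $\{y_j=-1\}$. This set contains neither an edge nor $\mathbf 1$.

Choose a rational $\gamma>0$ with $\gamma e^\varepsilon\|\mathbf c^{\mathsf T}\|_\infty\le(1-\rho)/2$. There is then a rational function ψ on $\mathcal O$, supported on pairs covered by Lemma 7, for which $\zeta_x(s):=\sum_y\mathsf R(y|x)\psi(s,y)$ satisfies
$$\zeta_x(o_+)=\chi(x),\qquad\zeta_x(o_-)=0,\qquad\zeta_x(i,\pm)=\pm\big(\mathbf c_i\chi(x)+\gamma\mathbf c_i^{\mathsf T}\chi'(x)\big).$$
Put $g(V):=\psi(O_{o_+})-\psi(O_{o_-})$ and $H:=\mathbb E[g(V)|\mathbf a]$. Then
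$$H=\sum_{t\ge1}\pi_{t-1}\zeta_{a^t},\qquad\pi_t:=(\mathbf e_{o_+}-\mathbf e_{o_-})N_{a^1}\cdots N_{a^t}.\tag{12}$$

*Step 2: Alice's best response.* Let $t$ be the first time at which either $a^t$ is a non-letter, or $t\ge2$ and $a^t\in\{\oplus,\ominus\}$. This time is almost surely finite, and all earlier terms of (12) vanish. If $t\ge2$, let $w:=a^2\cdots a^{t-1}\in\Sigma^*$. By (9),
$$\pi_{t-1}=q(2q\omega)^{|w|}\,\mathbf v_w\otimes(1,-1).$$

If $a^t$ is a non-letter, the $t$th term of (12) is at least $\frac{1-\rho}2\|\pi_{t-1}\|_1>0$. This includes the case $t=1$. The later terms total at most $\mathrm{negl}\cdot\|\pi_{t-1}\|_1$ in absolute value, uniformly in $\mathsf T$. So $H>0$.

If $a^t$ is ⊕ or ⊖, then $\pi_t=0$. In these two cases, respectively,
$$H=\pm2\gamma q(2q\omega)^{|w|}\,\mathbf v_w\mathbf c^{\mathsf T}.$$

Let $f_0:=-1$ if $a^t=\ominus$, and $f_0:=1$ otherwise. Then $\operatorname{sgn}H=f_0$, except when $a^t\in\{\oplus,\ominus\}$ and $w$ is a witness.Put $\mu_\ell:=8k\gamma q(2q\omega)^\ell2^{-m(\ell+2)}$. By Lemma 6,
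$$\mathbb E|H|=\mathbb E[f_0g(V)]+\sum_{w\text{ witness}}\mu_{|w|}\le\mathbb E[f_0g(V)]+\sum_{n\ge0}\mu_{\ell_0+Ln}=:\operatorname{val}(\mathsf T),\tag{13}$$
with equality if and only if $\mathsf T$ does not halt.

The law of $(A^*,f_0,V)$ consists of absorption probabilities of a finite rational Markov chain. So this law, and hence $\operatorname{val}(\mathsf T)$, is rational and computable.

*Step 3: the target.* We compute the law that $((A^*,\operatorname{sgn}H),V)$ has if $\mathsf T$ does not halt. It remains to find
$$\mathbb E\big[(f_0-\operatorname{sgn}H)\,1\{A^*=x,V=v\}\big].$$
This is zero unless $x$ is a letter. For a letter $x$, it equals
$$2\sum_{w\text{ witness}}2^{-m(|w|+2)}\big(\Pr(V=v|x,w,\oplus)-\Pr(V=v|x,w,\ominus)\big),\tag{14}$$
where the conditioning is on the first $|w|+2$ blocks of $\mathbf a$.

Let $\ell:=|w|\ge1$. Outcomes in which $V$ is determined by the first $\ell+1$ blocks cancel in (14). The others are of two kinds.

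- All these blocks of $\mathbf b$ equal $-\mathbf 1$. This has probability $q_*^{\ell+1}$, where $q_*:=\mathsf R(-\mathbf 1|\sigma)$ is the same for all letters.
- The block $b^1$ is the edge leaving $o_\pm$, and that run is still in a working state. By (9), the vector of these probabilities is
$$\frac{q}{2d}(2dqC')^\ell(1,\dots,1)\ \pm\ \frac q2(2q\omega)^\ell\,\mathbf v_w\otimes(1,-1).$$

From each such configuration, the law of $V$ given Alice's next block is rational and does not depend on $w$. By Lemma 6(a), the summand in (14) therefore depends on $w$ only through ℓ. It is a computable rational combination of four geometric sequences with rational ratios in $(0,1)$.

Sum this expression over all $\ell=\ell_0+Ln$. This gives a computable rational table $P^{\mathsf T}$ for $((A,U'),V)$, whose $(A,V)$-marginal is the law of $(A^*,V)$.

If $\mathsf T$ does not halt, this table is the law of $((A^*,\operatorname{sgn}H),V)$. It then lies in $\mathcal R_\varepsilon$ by truncation, and it satisfies
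$$\mathbb E_{P^{\mathsf T}}[U'g(V)]=\operatorname{val}(\mathsf T).\tag{15}$$
The algorithm checks that the table is a distribution satisfying (15), and outputs it if so. If the check fails, then $\mathsf T$ halts. In that case the algorithm outputs a fixed law in which the parties share a uniform bit, which is outside $\mathcal C_\varepsilon$ by Lemma 3.

*Step 4: the converse.* Suppose that the check succeeds and $P^{\mathsf T}\in\mathcal C_\varepsilon$. Apply Theorem 1 with $\delta\to0$.

Let $g_\circ,\lambda$ be any pair from Lemma 7 with $s_0\in\{o_+,o_-\}$, and regard $g_\circ$ as a function on $\mathcal V$. The laws of $(A^*,\hat V)$ and $(A^*,V)$ are within $2\delta$. Since $S'$ is independent of $(\mathbf a,\mathbf b)$,
$$\mathbb E\Big[\big|\mathbb E[\lambda(A^*)|\mathbf b]\big|\cdot\big|g_\circ(V)-g_\circ(\hat V)\big|\Big]=\mathbb E\big[\lambda(A^*)(g_\circ(V)-g_\circ(\hat V))\big]\to0.$$
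The first factor on the left is almost surely positive, and its law does not depend on δ. Hence $\Pr(g_\circ(\hat V)\ne g_\circ(V))\to0$.

The function $g$ is a finite linear combination of such functions $g_\circ$. So $\mathbb E|g(\hat V)-g(V)|\to0$. Using (15) and the independence of $S$ from $(\mathbf a,\mathbf b)$, we conclude that
$$\operatorname{val}(\mathsf T)=\lim\mathbb E[\hat U'g(V)]=\lim\mathbb E[\hat U'H]\le\mathbb E|H|.$$
By (13), $\mathsf T$ does not halt. ∎

**Corollary 1.** *For every rational $e^\varepsilon>1$, there are finite alphabets on which membership of rational targets in $\mathcal S_\varepsilon$ is undecidable. For every rational $\rho\in(0,1)$, there are finite alphabets on which simulability of rational targets from $\mathsf{DSBS}(\rho)$ is $\Pi^0_1$-complete.*

*Proof.* Hardness follows from Theorem 2 and the inclusions $\mathcal R_\varepsilon\subseteq\mathcal S_\varepsilon\subseteq\mathcal C_\varepsilon$. The set $\mathcal R_\varepsilon$ is closed. So running the gap algorithm of [8] with gaps tending to zero eventually recognizes every target outside it. ∎

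We end this section with a remark on scope. These results concern non-interactive mechanisms and exact membership in the closure. They do not settle the case of small output alphabets, such as binary ones.

## IV. No Single-Letter Description of the Private Region

Undecidability alone does not exclude a formula involving logarithms or arbitrary real constants. In this section, we use Theorem 1 to exclude such formulas for every ε.

**Definition 3.** *A set of distributions on fixed finite alphabets has a single-letter description if it is defined by a first-order formula over $\mathbb R$ in its entries, using $+$, $\times$, $<$, $\exp$ and real constants.*

This covers conditions on maximal correlation, on $s(U;V)$, and on the whole hypercontractivity ribbon. It also covers mutual information expressions with finitely many auxiliary variables of bounded cardinality.

**Proposition 1.** *Let $\varepsilon>0$, and let $m$ be sufficiently large. On the alphabets $\mathcal A$ and $\mathcal B\times\{0,1\}$, none of $\mathcal R_\varepsilon$, $\mathcal S_\varepsilon$ and $\mathcal C_\varepsilon$ has a single-letter description.*

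*Proof.* Let $y$ be a block with a single $-1$. Set $\xi(y):=1$, $\xi(\mathbf 1):=e^{-\varepsilon}$, and $\xi:=0$ elsewhere. This satisfies (11). Let λ be the corresponding function, and put $h:=\mathbb E[\lambda(A^*)|\mathbf b]$.

In any of the three sets, consider the targets $(A,(B,V'))$ with $(A,B)\sim Q^*$ and $\mathbb EV'=x$. The supremum of $\mathbb E[\lambda(A)V']$ over these targets is
$$\Psi(x):=\max\big\{\mathbb E[hf(\mathbf b)]:0\le f\le1,\ \mathbb Ef=x\big\}.$$
The upper bound follows from Theorem 1 and the continuity of Ψ. The lower bound follows by truncation. A single-letter description would therefore make Ψ definable in the real exponential field.

By (10), $h\ge1$ when $b^1=y$, and $h\le e^{-\varepsilon}+\mathrm{negl}$ otherwise. Given any prefix of $\mathbf b$, $h$ is an increasing affine function of the same series for the remaining blocks. So, for every $t$, the values of $h$ on $\{b^1=\dots=b^t=y\}$ exceed its values on the complement by a positive gap. The slope of Ψ is the upper quantile function of $h$. Hence Ψ has a corner at $2^{-mt}$ for every $t\ge1$.

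The real exponential field is o-minimal [20]. A definable function of one variable in an o-minimal field is differentiable outside a finite set [21, Ch. 7]. This is a contradiction. ∎
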